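# Contextual Online Learning With Public Treatments Under Local Differential Privacy: Optimal Nonparametric Regret Without Splitting the Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—A treatment is seen by the hospital that gives it. If the hospital is not trusted, the treatment and the patient's later report must together satisfy ε-local differential privacy (LDP), so personalization and learning compete for one budget. We study regret against the best ε-LDP treatment policy when each patient is seen once. Suppose the mean feedback is β-Hölder in a $d_c$-dimensional context and Lipschitz in a $d_r$-dimensional medical record. For every fixed ε, we prove that the minimax regret over $T$ patients is, up to logarithmic factors,**

$$T^{1-1/\Gamma},\qquad \Gamma=d_r+\max\{3,\;2+2d_c/\beta\}.$$

**The exponent has a phase transition at $\beta=2d_c$. For Lipschitz contexts and a fixed finite set of records, it equals the known exponent for hidden treatments. The reason is that a patient whose treatment is still in doubt has unused privacy budget, which can carry her feedback. This gives a reduction to interval estimation for any context space and finitely many records. Its additive overhead does not depend on the context space. We also prove that, already with two records, every protocol that divides ε between treatment and report by composition is polynomially worse.**

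***Index Terms*—Contextual online learning, local differential privacy, minimax regret, nonparametric bandits, public ledger, randomized response.**

## I. Introduction

### A. Motivation

Liu, Zhou, Qiu and Wu [1] propose a diagnosis system that learns online which medical record to recommend for each patient context, with no trusted party. Their design has an unusual feature: randomized response is applied to the *recommended record itself*. Most work on locally private bandits assumes instead that the action stays on the user's device. A drug or an operation cannot stay there.

Taking this feature seriously raises three issues.

1) *The benchmark:* A private treatment cannot track the best record for every patient. If two equally likely contexts prefer opposite records, the wrong one is given with probability at least $1/(1+e^\varepsilon)$. Regret against the unconstrained optimum is then linear, as observed in [2]. The meaningful target is the best private policy.

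2) *One budget for two purposes:* Outcomes are sensitive too. If the treatment is chosen by binary randomized response at level ε, no report can reveal anything further about the outcome. Reserving part of ε for the report makes the treatment worse.

3) *Rich contexts and records:* The model of [1] has continuous contexts and a metric space of records. A cost that is tolerable for a few patient types could grow with the number of types and change the nonparametric rate.

We resolve these issues by designing the treatment and the report as one mechanism. Our contributions are as follows.

1) We identify the *slack* that a treatment policy leaves for feedback, and show that all contexts can use their slack simultaneously (Theorem 1).

2) For $K$ records, bounded ε and any context space, we reduce the problem to interval estimation. The overhead is $\tilde O(\sqrt{KT}/\varepsilon+(K/\varepsilon)^{1/3}T^{2/3})$ (Theorem 2). We give a polynomial-time estimator for cellwise approximately linear models (Theorem 3).

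3) For fixed ε, we determine the minimax exponent for every smoothness and all dimensions (Theorem 4).

4) For fixed ε and two records, we prove that budget splitting forces regret $\Omega(T^{1-1/(3+2d_c/\beta)})$, which is polynomially larger (Theorem 5).

Section II reviews earlier work and Section III gives the model. Section IV presents and analyzes the algorithm. Section V proves optimality. Sections VI and VII discuss limitations and conclude.

## II. Related Work

Shariff and Sheffet [2] respond to the linear-regret obstruction by exempting a user's own action from her privacy guarantee. Work on LDP contextual bandits [3]–[7] likewise hides the action, and it competes with the unconstrained optimum. In that model, Chen and Rakhlin [5] obtain the exponent $(2d_c+1)/(2d_c+2)$ for Lipschitz contexts and finitely many arms. Ma *et al.* [6] obtain rates under a margin condition. Richard [7] obtains $\tilde\Theta(\min\{T,M\sqrt{KT}/\varepsilon\})$ for $M$ contexts, $K$ arms and $\varepsilon\le1$. These guarantees do not protect a patient whose treatment is observed.

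Ponte and Ferecatu [8] identify the exploration step of a greedy rule with randomized response and bound the resulting regret. Kairouz, Oh and Viswanath [9] describe optimal LDP mechanisms for known utilities. Our parametrization of policies relaxes their staircase form.

Several of our tools are borrowed:

- The regret decomposition follows the pattern of counterfactual regret minimization [10].
- The audit rounds use Exp3 [11] with costly observations, as in partial monitoring [12].
- Measuring LDP regression error in $L_1$ and normalizing features before privatization are ideas of [4], [5], [13]. Determinant doubling appears in [14].
- Moment matching goes back to [15]. Issartel [16] develops it for sequentially interactive LDP.

## III. System Model

Fix any $\varepsilon_0>0$ and let $0<\varepsilon\le\varepsilon_0$. Put $\lambda=e^\varepsilon-1$ and $\kappa=\lambda/(2+\lambda)=\tanh(\varepsilon/2)$. Both are of order ε. Unless stated otherwise, the positive constants $c,C$ depend only on $\varepsilon_0$.

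### A. Context and Record Model

Patients $t=1,\dots,T$ have contexts $x_t\in\mathcal X$, an arbitrary sequence fixed in advance. Patient $t$ is treated according to a record $a_t\in\mathcal A$. Her feedback $f_t\in[-1,1]$ has mean $\mu(x_t,a_t)$ given the past and the treatment. The function $\mu:\mathcal X\times\mathcal A\to[-1,1]$ is unknown. We use two alternative assumptions.

*Assumption 1 (Cellwise features):* $\mathcal A=\{1,\dots,K\}$, and $\mathcal X$ is partitioned into $M$ known cells. There is a known map $\phi:\mathcal X\to\mathbb R^D$ with $\|\phi\|_2\le B$, where $B\ge1$. For a known $\eta\in[1/T,1]$, each cell $U$ and record $a$ have a vector $\theta_{U,a}$ with $\|\theta_{U,a}\|_2\le1$ and

$$|\mu(x,a)-\langle\phi(x),\theta_{U,a}\rangle|\le\eta\qquad(x\in U).$$

*Assumption 2 (Smoothness):* $\mathcal X=[0,1]^{d_c}$ with $d_c\ge1$, and $\beta>0$. Put $l=\lceil\beta\rceil-1$. For each $a$, the derivatives of $\mu(\cdot,a)$ up to order $l$ are bounded by 1, and those of order $l$ are $(\beta-l)$-Hölder with constant 1. Either $\mathcal A=[0,1]^{d_r}$ with $d_r\geq1$ and each $\mu(x,\cdot)$ is 1-Lipschitz, or $\mathcal A$ is a fixed finite set of size at least two and $d_r=0$. Distances are in the maximum norm.

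### B. Public Ledger With LDP

The ledger contains all earlier treatments and reports, and all public coins. In round $t$ it determines a policy $\pi_t(\cdot|x)$ and a report kernel. The patient draws $a_t\sim\pi_t(\cdot|x_t)$, observes $f_t$, and draws a report $z_t$ from the kernel given $(x_t,a_t,f_t)$. The pair $(a_t,z_t)$ is appended to the ledger.

Let $Q_t(\cdot|x,f)$ be the product of the policy and the report kernel, a law on pairs $(a,z)$. The protocol is ε-LDP if, for every state of the ledger,

$$Q_t(S|x,f)\le e^\varepsilon Q_t(S|x',f')\qquad\text{for all }S,x,x',f,f'.\tag{1}$$

Reports may lie in any measurable space, so $z_t$ can include a whole dialogue held before and after the treatment. Later rounds use only the ledger, so (1) protects each patient against any coalition that reads it.

### C. Diagnosis Recommendation Problem

Let $\Pi_\varepsilon$ be the set of policies with $\pi(\cdot|x)\le e^\varepsilon\pi(\cdot|x')$ for all $x,x'$. These are the policies that (1) permits when μ is known. The regret is

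$$R_T=\sup_{\pi\in\Pi_\varepsilon}\sum_{t=1}^T\int\mu(x_t,a)\,\pi(da|x_t)-\mathbb E\sum_{t=1}^T\mu(x_t,a_t).$$

The minimax regret is the infimum over ε-LDP protocols of the worst-case $R_T$.

When $\mathcal A$ is finite, every $\pi\in\Pi_\varepsilon$ can be written as

$$\pi(a|x)=m_a\bigl(1+\lambda b(x,a)\bigr),\qquad b\in[0,1],\qquad e^{-\varepsilon}\le\sum_am_a\le1,\tag{2}$$

by taking $m_a=\inf_x\pi(a|x)$. We call $m$ the *floor* and $b$ the *boost*, and we put

$$v=\min\{b,1-b\},\qquad \omega=\frac{\lambda v}{1+\lambda b}\le\min\{1,\lambda/2\}.\tag{3}$$

## IV. Proposed Algorithm

In this section $\mathcal A=\{1,\dots,K\}$.

### A. Algorithm Descriptions

An *interval estimator* computes three functions from the ledger before each round:

- a prediction $\hat\mu_t(x,a)\in[-1,1]$;
- a width $w_t(x,a)\in(0,2]$;
- a query $g_t(x,a,f)\in\mathbb R^J$ with $\|g_t\|_1\le1$.

Algorithm 1 works with any such estimator. It sets the boosts from the intervals and learns the floor from occasional audits. Let $H=14e^\varepsilon$ and

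$$\gamma=\min\Bigl\{\tfrac12,\Bigl(\tfrac{K\ln 2K}{\varepsilon^4T}\Bigr)^{1/3}\Bigr\},\qquad \zeta=\frac{\kappa}{2H}\sqrt{\frac{\gamma\ln2K}{KT}}.$$

**Algorithm 1: Slack-Funded Online Learning (SFOL).** In round $t$:

1. On the $2K$ pairs $(a,r)$ with $r\in\{e^{-\varepsilon},1\}$, set $p_t(a,r)\propto\exp(-\zeta\sum_{t'<t}\hat\ell_{t'}(a,r))$. Put $m_{t,a}=\sum_r r\,p_t(a,r)$.

2. For a context $x$, define
$$b_t(x,a)=\operatorname{clip}_{[0,1]}\Bigl(\frac12+\frac{\hat\mu_t(x,a)-\tau_t(x)}{4w_t(x,a)}\Bigr).$$
Here $\tau_t(x)$ is the smallest number in $[-5,5]$ for which $\sum_am_{t,a}(1+\lambda b_t(x,a))=1$. Define $\pi_t,v_t,\omega_t$ by (2) and (3).

3. A public coin makes the round an *audit* with probability γ, and *ordinary* otherwise.

4. In an ordinary round, the patient draws $a_t\sim\pi_t(\cdot|x_t)$. She reports $z\in\{\pm1\}^J$ with probability
$$2^{-J}\bigl(1+\omega_t(x_t,a_t)\langle z,g_t(x_t,a_t,f_t)\rangle\bigr).\tag{4}$$
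The estimator is updated, and $\hat\ell_t=0$.

5. In an audit, $(a,r)\sim p_t$ is drawn publicly and $a_t=a$. The patient reports a bit $z\in\{\pm1\}$ with mean
$$\frac{\kappa}{H}\bigl[(1+\lambda b_t)(f_t-\tau_t)+8\lambda v_tw_t\bigr],$$
evaluated at $(x_t,a)$. Set $\hat\ell_t(a,r)=H(1-rz)/(\kappa\gamma p_t(a,r))$, and set all other entries to zero.

The threshold in step 2 exists. As τ moves from $-5$ to $5$, the sum moves continuously from $e^\varepsilon\sum_am_{t,a}\ge1$ to $\sum_am_{t,a}\le1$.

To sample (4), select coordinate $j$ with probability $\omega|g_j|$, or no coordinate with the remaining probability. Set the selected coordinate to $\operatorname{sgn}g_j$ and draw all others uniformly.

Under Assumption 1 we use the estimator below, with parameters

$$J=MD(D+1),\quad L=\ln(2BKJT^3),\quad k_0=\lceil8\log_2(2BT)\rceil,$$
$$\rho=\sqrt{Dk_0+1},\quad\Lambda=4\rho B,\quad\sigma_n=\Lambda\sqrt{2(D+1)nL}.$$

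**Algorithm 2: The Interval Estimator.** Each pair $(U,a)$ keeps an initially empty list of measurements $(u,y)\in\mathbb R^D\times\mathbb R$. It also keeps $D$ accumulators $(G_i,Y_i)\in\mathbb R^D\times\mathbb R$, initially zero.

1. *Prediction.* Summing over the list, put $V=I+\sum uu^\top$ and $\hat\theta=V^{-1}\sum yu$. For $x\in U$, let $\xi=V^{-1/2}\phi(x)$ and
$$\hat\mu(x,a)=\operatorname{clip}_{[-1,1]}\langle\phi(x),\hat\theta\rangle,\qquad w(x,a)=\min\{2,\ \rho\|\xi\|_2+\eta\}.$$

2. *Query.* The $J$ coordinates form blocks of length $D+1$, indexed by $(U,i)$. For $x\in U$, let $i$ maximize $|\xi_i|$. The vector $g(x,a,f)$ vanishes outside block $(U,i)$, where it equals
$$\Lambda^{-1}\operatorname{sgn}(\xi_i)\,\bigl(\xi,\ f-\langle\phi(x),\hat\theta\rangle\bigr).$$
If $|\xi_i|<4\eta$, or if this vector has $\ell_1$ norm above 1, use $g=0$ instead.

3. *Update.* After the $n$-th ordinary round with treatment $a$, do the following for every cell $U$. For each $i$, add Λ times block $(U,i)$ of $z$ to $(G_i,Y_i)$. If some $\|G_i\|_2\ge4\rho\sigma_n$, take one such $i$ and append the measurement
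$$u=V^{1/2}G_i/\|G_i\|_2,\qquad y=\langle u,\hat\theta\rangle+Y_i/\|G_i\|_2.$$
When a measurement is appended, reset all accumulators of $(U,a)$.

Each round takes time polynomial in $M$, $K$ and $D$.

### B. Privacy Analysis

**Theorem 1:** (a) SFOL is ε-LDP with any interval estimator.

(b) Let $Q$ be any kernel that satisfies (1) on finitely many contexts with $f\in\{\pm1\}$, and let π be its policy. Define

$$q(a,z)=\min_{x,f}Q(a,z|x,f),\qquad m_a=\sum_zq(a,z),$$
$$\delta(a,z|x)=\tfrac12\bigl[Q(a,z|x,1)-Q(a,z|x,-1)\bigr].$$

Then $m_a\le\pi(a|x)\le e^\varepsilon m_a$, $\ |\delta|\le\lambda q/2$, $\ \sum_z\delta(a,z|x)=0$, and

$$\sum_z|\delta(a,z|x)|\le s(x,a):=\min\{\pi(a|x)-m_a,\ e^\varepsilon m_a-\pi(a|x)\}.\tag{5}$$

For general reports, $Q$ denotes a density and sums over $z$ are integrals.

*Proof:* (a) In an ordinary round, (2)–(4) give

$$Q(a,z|x,f)=2^{-J}m_a\bigl(1+\lambda(b+v\langle z,g\rangle)\bigr).$$

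Since $|\langle z,g\rangle|\le1$, we have $b+v\langle z,g\rangle\in[0,1]$. Thus $Q$ lies between $2^{-J}m_a$ and $e^\varepsilon2^{-J}m_a$ for all $x,f$.

In an audit, the treatment is a public coin. The bracket in step 5 has absolute value at most $6e^\varepsilon+8\lambda\le H$. Each value of the bit therefore has probability in $[\frac{1-\kappa}2,\frac{1+\kappa}2]$, and these endpoints have ratio $e^\varepsilon$.

(b) By (1), $q\le Q\le e^\varepsilon q$, which gives the first two claims. The third holds because π does not depend on $f$. Let $\bar Q$ be the average of $Q$ over $f=\pm1$. Both $\bar Q\pm\delta$ lie in $[q,e^\varepsilon q]$, so $|\delta|\le\min\{\bar Q-q,\ e^\varepsilon q-\bar Q\}$. Summing over $z$ gives (5). ■

*Remark 1:* We call $s$ the *slack*. In the parametrization (2) it equals $\lambda m_av$. The report (4) with $J=1$ and $g=f$ has $\sum_z|\delta|=\lambda m_av$ at every $(x,a)$ at once. A patient with boost 0 or 1 sends pure noise, while a patient with boost near $1/2$ sends a signal of order ε. The observer cannot tell which kind she is beyond what (1) allows.

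### C. Regret Analysis

The first lemma shows that a wrong boost costs at most a multiple of the slack that it leaves.

**Lemma 1:** Suppose $|\hat\mu-\mu|\le w$ and $b=\operatorname{clip}_{[0,1]}(\frac12+\frac{\hat\mu-\tau}{4w})$. Then $(b^*-b)(\mu-\tau)\le8vw$ for all $b^*\in[0,1]$.

*Proof:* If $|\hat\mu-\tau|\le w$, then $v\ge1/4$ and $|\mu-\tau|\le2w$, which gives the claim.

If $\hat\mu-\tau>w$, then $\mu>\tau$ and $v=1-b$. The left side is then at most $v(\mu-\tau)$. Either $v=0$, or $\hat\mu-\tau<2w$ and hence $\mu-\tau<3w$. The remaining case is symmetric. ■

**Theorem 2:** Run SFOL with any interval estimator on any context space. Let $p_{\rm fail}$ be the probability that $|\hat\mu_t(x_t,a)-\mu(x_t,a)|>w_t(x_t,a)$ for some $t,a$. Let

$$W=\sum_{t\text{ ordinary}}\omega_t(x_t,a_t)\,w_t(x_t,a_t).$$

Then

$$R_T\le16\,\mathbb EW+C\Bigl[\frac{\sqrt{KT\ln2K}}{\varepsilon}+\Bigl(\frac{K\ln2K}{\varepsilon}\Bigr)^{1/3}T^{2/3}+Tp_{\rm fail}\Bigr].$$

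*Proof:* Fix $\pi^*\in\Pi_\varepsilon$ with floor $m^*$ and boost $b^*$. Evaluate all functions at $x_t$, and put

$$F_t(a)=(1+\lambda b_t)(\mu-\tau_t)+8\lambda v_tw_t.$$

*Decomposition.* Both $\pi^*$ and $\pi_t$ sum to one, so we may subtract $\tau_t$ from μ:

$$\sum_a(\pi^*-\pi_t)\mu=\sum_a(m_a^*-m_{t,a})(1+\lambda b_t)(\mu-\tau_t)+\lambda\sum_am^*_a(b^*-b_t)(\mu-\tau_t).$$

When the intervals are valid, Lemma 1 bounds this by

$$\sum_a(m_a^*-m_{t,a})F_t(a)+8\lambda\sum_am_{t,a}v_tw_t.\tag{6}$$

Otherwise the same bound holds after adding $6\lambda$.

We have $\lambda m_{t,a}v_t=\pi_t\omega_t$, and a round is ordinary with probability at least $1/2$. Hence the second terms in (6) have expected sum at most $16\,\mathbb EW$.

*The floor.* Since $e^{-\varepsilon}\le\sum_am^*_a\le1$, some distribution $p^*$ on the pairs satisfies $m_a^*=\sum_rr\,p^*(a,r)$. The estimates $\hat\ell_t$ are nonnegative, so the standard inequality for exponential weights [17, proof of Theorem 3.1] gives

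$$\sum_t\langle p_t-p^*,\hat\ell_t\rangle\le\frac{\ln2K}\zeta+\frac\zeta2\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle.$$

Given the past,

$$\mathbb E\hat\ell_t(a,r)=H/\kappa-rF_t(a),\qquad \mathbb E\langle p_t,\hat\ell_t^{\,2}\rangle\le 8KH^2/(\kappa^2\gamma).$$

The first terms in (6) therefore have expected sum at most $(4H/\kappa)\sqrt{KT\ln(2K)/\gamma}$.

*The audits.* The treatment law in an audit and $\pi_t(\cdot|x_t)$ both dominate $m_t$, whose mass is at least $e^{-\varepsilon}$. Their mean feedbacks differ by at most $2(1-e^{-\varepsilon})\le2\varepsilon$. Audits thus add at most $2\varepsilon\gamma T$. Substituting γ completes the proof. ■

**Lemma 2:** Under Assumption 1, with probability at least $1-1/T$, all intervals of Algorithm 2 are valid and

$$W\le C\bigl(BD^{9/2}L^3M\sqrt{KT}+\varepsilon D\sqrt L\,\eta T\bigr).$$

*Proof:* Center each coordinate of an ordinary report by its mean given the past and the treatment. Along the successive ordinary uses of a record, these are martingale differences, each in an interval of length 2.

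Apply the Azuma–Hoeffding inequality with a union bound over records, coordinates and pairs $n'<n\le T$. With probability at least $1-1/T$, every sum over uses $n'+1,\dots,n$ has absolute value at most $\sqrt{2nL}$. We work on this event.

Fix $(U,a)$ and write $\theta=\theta_{U,a}$. A *phase* is a period during which the list of this pair is unchanged. An accumulator $(G,Y)$ is within Euclidean distance $\sigma=\sigma_n$ of the sum $(\bar G,\bar Y)$ of the conditional means of its increments.

*Step 1: Validity.* We show by induction that each of the first $Dk_0$ measurements satisfies $|y-\langle u,\theta\rangle|\le1$.

Suppose this holds for the current list, of length $k\le Dk_0$. The vector $\hat\theta$ minimizes the nonnegative quadratic $\|\theta'\|_2^2+\sum(y-\langle u,\theta'\rangle)^2$, whose value at θ is at most $1+k$. Thus $\vartheta=V^{1/2}(\theta-\hat\theta)$ has norm at most ρ, and the current intervals are valid.

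Since $V\succeq I$, we also have

$$\|\xi\|_1+|f-\langle\phi,\hat\theta\rangle|\le\sqrt DB+1+(1+\rho)B\le\Lambda.$$

So no query is discarded for being too long.

For accumulator $i$, sum over the patients of this phase who use its block. Then $\bar G=\sum\omega\operatorname{sgn}(\xi_i)\xi$. Its $i$-th coordinate shows that

$$4\eta\sum\omega\le\sum\omega\|\xi\|_\infty\le\|\bar G\|_2.\tag{7}$$

The mean of $f-\langle\phi,\hat\theta\rangle$ is within η of $\langle\xi,\vartheta\rangle$. By (7), $|\bar Y-\langle\bar G,\vartheta\rangle|\le\|\bar G\|_2/4$.

When a measurement is appended, $\sigma\le\|G\|_2/(4\rho)$, and so

$$|Y-\langle G,\vartheta\rangle|\le\sigma+\rho\sigma+\tfrac14(\|G\|_2+\sigma)\le\|G\|_2.$$

Dividing by $\|G\|_2$ gives $|y-\langle u,\theta\rangle|\le1$.

*Step 2: The list never reaches length $Dk_0$.* Each measurement has $\|V^{-1/2}u\|_2=1$, so it doubles $\det V$. By (7) and $\eta\ge1/T$, at the time of appending,

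$$\|V^{1/2}\bar G\|_2\le B\sum\omega\le BT\|G\|_2.$$

Hence $\|u\|_2\le BT+\sqrt{\operatorname{tr}V}/(4\rho)$. The trace therefore increases by at most $2B^2T^2+\operatorname{tr}V/(8\rho^2)$.

After $Dk_0$ measurements we would have

$$\operatorname{tr}V\le2(D+2Dk_0B^2T^2)\le6Dk_0B^2T^2.$$

The arithmetic–geometric mean inequality would then give $2^{k_0}\le6k_0B^2T^2$. This is false, because $2^{k_0/2}\ge16B^2T^2$ and $2^{k_0/2}\ge k_0$. So there are at most $Dk_0$ phases, and Step 1 applies throughout.

*Step 3: The widths.* Let $n_a$ be the final number of ordinary uses of $a$. Before the last update of a phase, every accumulator has $\|G\|_2\le4\rho\sigma_{n_a}$. By (7), the sum of $\omega\|\xi\|_\infty$ over one accumulator and one phase is at most

$$(4\rho+1)\sigma_{n_a}+B\le6\rho\sigma_{n_a}.$$

Patients who use no block have $\|\xi\|_\infty<4\eta$. Also $w\le\rho\sqrt D\|\xi\|_\infty+\eta$ and $\omega\le\lambda/2$. Summing over accumulators, phases, cells and records gives

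$$W\le6M\rho^2D^{5/2}k_0\sum_a\sigma_{n_a}+3\lambda\rho\sqrt D\,\eta T.$$

Finally, use $\sum_a\sqrt{n_a}\le\sqrt{KT}$ and $k_0=O(L)$. ■

**Theorem 3:** Under Assumption 1, SFOL with Algorithm 2 is ε-LDP and satisfies

$$R_T\le CL^3\Bigl[BD^{9/2}M\sqrt{KT}+\varepsilon D\eta T+\frac{\sqrt{KT}}\varepsilon+\Bigl(\frac K\varepsilon\Bigr)^{1/3}T^{2/3}\Bigr].$$

*Proof:* Combine Theorems 1 and 2 with Lemma 2. On the failure event use $W\le2T$. ■

*Remark 2:* Apart from logarithms, the $T^{2/3}$ term involves neither $M$ nor $D$. Audits learn only the $K$ numbers in the floor. Everything that depends on the context is learned through slack.

## V. Optimality Results

In the lower bounds, the feedback is $\pm1$ and the contexts are drawn independently from a distribution $p$ on a finite set. A bound on the average regret implies the same bound for some fixed context sequence. The *value* of a policy is $\sum_{x,a}p(x)\pi(a|x)\mu(x,a)$.

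In the notation of Theorem 1(b), one round has the law

$$P_\mu(a,z)=\sum_xp(x)\bigl[\bar Q(a,z|x)+\mu(x,a)\delta(a,z|x)\bigr]\ge q(a,z).\tag{8}$$

By the chain rule, the Kullback–Leibler (KL) divergence between two ledger laws is at most the expected sum of the one-round $\chi^2$ divergences.

### A. The Cost of Learning the Floor

Take two equally likely contexts $\pm$ and $K\ge2$ records. Let $\alpha=e^{-\varepsilon_0}/8$ and $0<\Delta\le\alpha$. Define

$$\mu_0(\cdot,1)=0,\qquad\mu_0(+,a)=\alpha-\Delta,\qquad\mu_0(-,a)=-e^\varepsilon\alpha\quad(a\ge2).$$

Let $\mathcal J=\{3,\dots,K\}$ if $K\ge3$, and $\mathcal J=\{2\}$ if $K=2$. For $j\in\mathcal J$, let $\mu_j$ equal $\mu_0$ except that $\mu_j(+,j)=\alpha+\Delta$.

**Lemma 3:** Every ε-LDP protocol has, on one of these instances, regret at least

$$c\min\Bigl\{\Delta T,\ \max\Bigl\{\frac K{\varepsilon\Delta^2},\frac K{\varepsilon^2\Delta}\Bigr\}\Bigr\}.$$

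*Proof:* Under $\mu_0$, always using record 1 has value zero. A general policy has value

$$-\frac12\sum_{a\ge2}\Bigl[\alpha\bigl(e^\varepsilon\pi(a|-)-\pi(a|+)\bigr)+\Delta\,\pi(a|+)\Bigr].\tag{9}$$

By Theorem 1(b), $e^\varepsilon\pi(a|-)-\pi(a|+)\ge s(+,a)$ and $s(+,a)\le\lambda\pi(a|+)$.

Let $R$ be the regret under $\mu_0$. Put $S_a=\mathbb E_0\sum_ts_t(+,a)$ and $N_a=\mathbb E_0\sum_t\pi_t(a|+)$. By (9), some $j\in\mathcal J$ satisfies $\alpha S_j+\Delta N_j\le2R/|\mathcal J|$. Also $S_j\le\lambda N_j$.

By (8), the one-round laws under $\mu_0$ and $\mu_j$ differ by $\Delta\,\delta(j,z|+)$. Their $\chi^2$ divergence is at most $\Delta^2\sum_z\delta^2/q\le\lambda\Delta^2s(+,j)/2$. Thus

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac R{|\mathcal J|}\min\{\lambda\Delta^2/\alpha,\ \lambda^2\Delta\}.$$

Suppose $R$ is below the claimed bound, with $c$ small. Since $|\mathcal J|\ge K/3$, this divergence is at most $1/32$, and $N_j\le T/8$. Pinsker's inequality gives $\mathbb E_j\sum_t\pi_t(j|+)\le T/4$.

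Under $\mu_j$, the value of $\pi_t$ is at most $\Delta\pi_t(j|+)/2$. Randomized response between records 1 and $j$, favoring $j$ in context $+$, has value at least $\Delta/4$. The regret under $\mu_j$ is therefore at least $\Delta T/8$. ■

### B. The Cost of Learning the Boosts

The usual lower bound plants a different best record in each context. It is too weak here, since a private policy can favor a record only by a factor $e^\varepsilon$. We instead hide one record whose effect *varies more across patients* than the others do, and we match moments so that it is hard to detect.

**Lemma 4:** Let $0<\varrho<1$ and let $k\ge2$ be even. There are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $k$ whose mean absolute values satisfy $A_1\ge\varrho/(2k^2)$ and $A_0\le\varrho A_1$.

*Proof:* Let $y_1,\dots,y_k$ be the zeros of the Chebyshev polynomial of degree $k$, with Lagrange basis $\ell_1,\dots,\ell_k$. Since $k$ is even, $|y_i|\ge\sin(\pi/2k)\ge1/k$. On $[-1,1]$ we have $\sum_i|\ell_i|\le1+\frac2\pi\ln k\le k$ [18].

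Put $y_0=\varrho/k^2$ and $c_i=y_0^2\ell_i(y_0)/y_i^2$. Interpolating $y^{l-2}$ gives $\sum_ic_iy_i^l=y_0^l$ for $2\le l\le k$. Moreover $\sum_i|c_i|\le1$ and $\sum_i|c_iy_i|\le\varrho y_0$.

Let $\nu_1$ put mass $1/2$ at $y_0$ and mass $\max\{-c_i,0\}/2$ at $y_i$. Let $\nu_0$ put mass $\max\{c_i,0\}/2$ at $y_i$. Place the remaining mass at zero, and multiply by an independent random sign. Then $A_1\ge y_0/2$ and $A_0\le\varrho y_0/2$. ■

**Lemma 5:** Suppose $T\ge K\ge2$, $\ M\ge C\ln^22K$, and $0<\Delta\le\min\{1,\ cM\sqrt{K/T}/\varepsilon\}$. Every ε-LDP protocol has regret at least $c\varepsilon\Delta T/\ln^2M$ on some instance with $M$ contexts, $K$ records, $|\mu|\le\Delta$ and $\mu(\cdot,1)=0$.

*Proof:* Let $n=\lfloor M/2\rfloor$ and use $2n$ equally likely contexts $(i,\pm)$. For $a\ge2$, put $\mu((i,\pm),a)=\pm\Delta\theta_{ia}$.

Apply Lemma 4 with $\varrho=1/(16(2+\lambda))$ and the least even $k$ such that $n2^{-k}\le\varrho$. Then $A_1\ge c/\ln^2M$. In world 0, all $\theta_{ia}$ are independent with law $\nu_0$. World $j$ is the same except that the $\theta_{ij}$ have law $\nu_1$.

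Measure values in units of $\lambda\Delta/2$. The value of $\pi_t$ is then

$$\sum_{a\ge2}\frac1n\sum_i\theta_{ia}d_t(i,a),\qquad d_t(i,a)=\frac{\pi_t(a|i,+)-\pi_t(a|i,-)}\lambda.\tag{10}$$

Here $|d_t(i,a)|\le m_{t,a}$ and $\sum_am_{t,a}\le1$. In world $j$, randomized response between 1 and $j$ according to the sign of $\mu(\cdot,j)$ has expected value $A_1/(2+\lambda)=16\varrho A_1$. It suffices to find $j$ for which (10) has mean at most $8\varrho A_1$ in every round of world $j$.

Choose $j\ge2$ whose expected number of uses in world 0 is at most $T/(K-1)$. Let $N=\lceil T/(\varrho(K-1))\rceil\le4T/(\varrho K)$. Let $\mathcal H$ be the ledger stopped after the $N$-th use of $j$, or at time $T$ if that use never occurs. Let $\mathcal B$ be the event that it occurs. In world 0, Markov's inequality gives $\mathbb P(\mathcal B)\le\varrho$.

*Likelihood expansion.* Fix $i$ and every parameter except $\theta=\theta_{ij}$. Use $\theta=0$ as the reference law.

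By (8) and Theorem 1(b), a round that uses $j$ has likelihood ratio $1+\theta Z$, where $|Z|\le\lambda\Delta/(2n)$. Under the reference law, $Z$ has mean zero given the past and the treatment. All other rounds have ratio 1. The likelihood ratio of $\mathcal H$ is therefore

$$\prod_{r=1}^N(1+\theta Z_r)=\sum_{l\ge0}\theta^le_l.$$

Here the $Z_r$ are martingale differences, padded with zeros, and $e_l$ is their $l$-th elementary symmetric polynomial.

Let $e_l^{(r)}$ be this polynomial in $Z_1,\dots,Z_r$. Its increments $Z_re_{l-1}^{(r-1)}$ are orthogonal. Induction gives $\mathbb Ee_l^2\le\binom Nl(\lambda\Delta/2n)^{2l}$. The hypothesis on Δ ensures $N(\lambda\Delta/2n)^2\le\varrho^2$, so

$$\mathbb E|e_l|\le\varrho^l.\tag{11}$$

*The record is not found.* Change the prior of one $\theta_{ij}$ from $\nu_0$ to $\nu_1$. The terms with $l\le k$ cancel. By (11), the law of $\mathcal H$ moves by at most $\sum_{l>k}\varrho^l\le2^{-k}$ in total variation. Changing the $n$ coordinates in turn shows that $\mathbb P(\mathcal B)\le2\varrho$ in world $j$.

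*Its signs are not learned.* Let ψ be a function of $\mathcal H$ with $|\psi|\le1$. In world $j$, symmetry removes the term $l=0$ from $\mathbb E[\theta_{ij}\psi]$. Then (11) gives

$$|\mathbb E[\theta_{ij}\psi]|\le A_1\sum_{l\ge1}\varrho^l\le2\varrho A_1.$$

Apply this to $d_t(i,j)$ times the indicator that the ledger has not stopped before round $t$.

Put $\bar\theta_a=\frac1n\sum_i|\theta_{ia}|$. On the complementary event, record $j$ contributes at most

$$\mathbb E[\bar\theta_j\mathbf 1_{\mathcal B}]\le2\varrho A_1+n^{-1/2}.$$

By Hoeffding's maximal inequality, the other records together contribute at most

$$\mathbb E\max_{a\ne j}\bar\theta_a\le\varrho A_1+\sqrt{\ln K/(2n)}.$$

Thus (10) has mean at most $5\varrho A_1+2\sqrt{\ln(2K)/n}$. Since $\ln^4M=O(\sqrt M)$, the hypothesis on $M$ makes this at most $8\varrho A_1$. ■

### C. The Minimax Regret

**Theorem 4:** Under Assumption 2, let $\Gamma=d_r+\max\{3,\ 2+2d_c/\beta\}$. For each fixed $\varepsilon>0$ and all sufficiently large $T$, the minimax regret $R_T^*$ satisfies

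$$c\,T^{1-1/\Gamma}/\ln^2T\ \le\ R_T^*\ \le\ C\,T^{1-1/\Gamma}\ln^3T.$$

Here $c,C$ depend on $\varepsilon,\beta,d_c,d_r$, and on $|\mathcal A|$ when it is finite. SFOL attains the upper bound.

*Proof: Upper bound.* Let $h=T^{-1/\Gamma}$. Replace $\mathcal A$ by an $h$-net of size $K=O(h^{-d_r})$. Rounding records to the net maps $\Pi_\varepsilon$ into itself and costs at most $hT$.

Partition $\mathcal X$ into $M=O(h^{-d_c/\beta})$ cubes of side at most $h^{1/\beta}$. Taylor expansion at their centers gives Assumption 1 with constant $B,D$ and $\eta=O(h)$. By Theorem 3,

$$R_T\le C\ln^3T\,\bigl(hT+h^{-d_c/\beta-d_r/2}\sqrt T+h^{-d_r/3}T^{2/3}\bigr).$$

By the definition of Γ, each term in the parentheses is at most $hT$.

*Embedding finite instances.* Let $\mu'$ be a finite instance. When $d_r\ge1$, consider instances of the form

$$\mu(x,a)=\sum_k\Psi(k|a)\,\mu'(x,k).$$

Here Ψ is a known probability kernel, and every $k$ has $\Psi(k|a)=1$ for some $a$.

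A protocol for μ yields one for $\mu'$. When it chooses $a$, draw $k\sim\Psi(\cdot|a)$, treat according to $k$, and publish $(a,z)$ as the report. This preserves (1) and the mean feedback. Every private policy for $\mu'$ is also available for μ. Hence lower bounds for $\mu'$ transfer to μ. When $d_r=0$ we use the finite records directly.

Below, a *tent* is an $O(1/h)$-Lipschitz function with values in $[0,1]$. It equals 1 at the center of a cube of side of order $h$ and vanishes outside the interior of that cube. Different tents use cubes with disjoint interiors.

*First lower bound.* Let $h=T^{-1/(d_r+3)}$. Use Lemma 3 with $\Delta=ch$ and $K$ of order $h^{-d_r}$. Place the two contexts at first coordinates 0 and 1, and extend $\mu'$ affinely in that coordinate.

For $d_r\ge1$, let $\Psi(1|a)=\max\{0,1-2a_1\}$. For $k\ge3$, let the $\Psi(k|\cdot)$ be tents inside $\{a_1\ge1/2\}$. Give the remaining probability to record 2. For small $c$, Assumption 2 holds. The regret is at least

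$$c\min\{hT,\ h^{-d_r-2}\}=c\,T^{1-1/(d_r+3)}.$$

*Second lower bound.* Let $h=T^{-1/(d_r+2+2d_c/\beta)}$. Place $M$ contexts on a grid of spacing of order $h^{1/\beta}$, so that $M$ is of order $h^{-d_c/\beta}$. Take $K$ of order $h^{-d_r}$ and $\Delta=ch$. Then $M\sqrt{K/T}$ is of order $h$, and Lemma 5 applies for large $T$.

Extend $\mu'$ in $x$ by disjoint smooth bumps around the grid points. Their Hölder norms are $O(\Delta/h)$. For $d_r\ge1$, let the $\Psi(k|\cdot)$ be tents for $k\ge2$, and give the remaining probability to record 1. The Lipschitz constant in $a$ is $O(\Delta/h)$. Thus Assumption 2 holds for small $c$, and the regret is at least $chT/\ln^2T$.

The larger of the two lower bounds gives the claim. ■

*Remark 3:* For $\beta=1$ and $d_r=0$, the exponent is $(2d_c+1)/(2d_c+2)$. This is the optimal exponent with hidden treatments [5], each model being measured against its own best policy. For $\beta\ge2d_c$, learning the floor is the bottleneck and more smoothness does not help.

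*Remark 4:* The same lemmas show that Theorem 3 has the right dependence on $M$, $K$ and $\varepsilon\le\varepsilon_0$. With $M\ge2$ unstructured contexts and $K\ge2$ records, the minimax regret is, up to factors polylogarithmic in $MKT$,

$$\min\Bigl\{T,\ \frac{\sqrt{KT}}\varepsilon+\Bigl(\frac K\varepsilon\Bigr)^{1/3}T^{2/3}+\min\{\varepsilon T,\ M\sqrt{KT}\}\Bigr\}.$$

For the upper bound, take $B=D=1$, with either $M$ cells and $\eta=1/T$, or one cell and $\eta=1$. For the lower bound, optimize Δ in Lemmas 3 and 5. If $T<K$ or $M<C\ln^22K$, Lemma 3 alone suffices.

### D. Comparison With Budget Splitting

Call a protocol *split* if, in each round, the ledger determines some $\varepsilon_t\in[0,\varepsilon]$ with two properties:

- The policy $\pi_t$ is $(\varepsilon-\varepsilon_t)$-LDP.
- For each treatment, the report kernel is $\varepsilon_t$-LDP in $(x,f)$.

Such a protocol satisfies (1) by composition. The class includes all protocols that use some patients only for learning and the others only for personalization.

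**Theorem 5:** Under Assumption 2 with two records and fixed ε, every split protocol has worst-case regret at least $c\,T^{1-1/(3+2d_c/\beta)}$ for large $T$. Here $c$ depends on $\varepsilon,\beta,d_c$.

*Proof:* Let $\mu(\cdot,1)=0$. Two contexts $(0,\pm)$ have probability $1/4$ each, with $\mu((0,\pm),2)=\pm\alpha'$ for a small constant $\alpha'>0$. Another $2n$ contexts $(i,\pm)$ have probability $1/(4n)$ each, with $\mu((i,\pm),2)=\pm\Delta\theta_i$. The vector θ is uniform on $\{\pm1\}^n$.

Use two fixed bumps in one half of the cube and a grid of small bumps in the other half. This realizes the instances under Assumption 2 with $n$ of order $\Delta^{-d_c/\beta}$.

Put $d_t(i)=\pi_t(2|i,+)-\pi_t(2|i,-)$. Privacy of the policy gives

$$|d_t(i)|\le\tanh\bigl((\varepsilon-\varepsilon_t)/2\bigr)\le\kappa-c\varepsilon_t.$$

Randomized response at level ε has value $(\alpha'+\Delta)\kappa/4$. The regret $\bar R$, averaged over θ, therefore satisfies

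$$\bar R\ge c\,\mathbb E\sum_t\varepsilon_t+\frac\Delta{4n}\sum_t\sum_{i=1}^n\bigl(\kappa-\mathbb E[\theta_id_t(i)]\bigr).\tag{12}$$

Both terms are nonnegative.

In a split round, $|\delta|\le(e^{\varepsilon_t}-1)e^\varepsilon q/2$. By (8), flipping $\theta_i$ gives a one-round $\chi^2$ divergence of at most $C\varepsilon_t^2\Delta^2/n^2\le C\varepsilon_t\Delta^2/n^2$. By (12), the KL divergence between the two ledger laws, averaged over θ, is at most $C\Delta^2\bar R/n^2$.

Suppose $\bar R\le cn^2/\Delta^2$ with $c$ small. Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$. Since $|d_t(i)|\le\kappa$, it follows that $\mathbb E[\theta_id_t(i)]\le\kappa/2$. Then (12) gives $\bar R\ge\kappa\Delta T/8$.

Hence $\bar R\ge c\min\{\Delta T,\ n^2/\Delta^2\}$. Taking $\Delta=T^{-1/(3+2d_c/\beta)}$ proves the theorem. ■

*Remark 5:* Since $3+2d_c/\beta>\max\{3,\ 2+2d_c/\beta\}$, the gap is polynomial for every β and $d_c$. With two records and one Lipschitz context coordinate, SFOL has regret $\tilde O(T^{3/4})$, while every split protocol has worst-case regret $\Omega(T^{4/5})$.

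## VI. Discussion

SFOL needs no trusted node, because every node can recompute its state from the ledger. The patient's device has to draw the treatment and the report honestly. The results are theoretical, and we report no clinical experiments.

The analysis assumes one visit per patient, a bounded privacy level, and known $T$ and β. We have not optimized the logarithms or the factor $D^{9/2}$. Faster rates under margin or near-optimality conditions, adaptation to unknown smoothness, and returning patients are not treated. Theorem 2 applies to any interval estimator, so a better estimator immediately gives a better protocol.

## VII. Conclusion

We determined the minimax regret exponent of nonparametric contextual learning when the treatment and the report must be locally private together, for every fixed privacy level. Uncertainty about a patient's treatment leaves slack that can carry her feedback, so only a context-independent floor has to be learned through separate audits. The resulting protocol is optimal up to logarithmic factors. Already with two records, no division of the budget by composition can match it.
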